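\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Optimal random projections for trust region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trust region subproblem asks for the minimum of a possibly nonconvex function $x^\top Qx+c^\top x$ over the unit ball cut by $m$ linear inequalities. We determine how far the number of its variables can be reduced. If the inequalities may move by $\eps$, a random projection to $O(\eps^{-5/2}\log m)$ variables preserves the optimal value within $\eps$ times the spectral norm of $Q$, for all right-hand sides at once. Earlier bounds involved the nuclear or the Frobenius norm. The order $\eps^{-5/2}\log m$ is optimal among all reductions to a problem of the same form that do not depend on the right-hand side. We also find the optimal error for every Schatten norm, and show how to retrieve an exactly feasible, nearly optimal point by convex programming.
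\end{abstract}

\section{Introduction}
In derivative free optimization, an objective that can only be evaluated is commonly replaced by a linear or quadratic model. A trust region (TR) method minimizes this model near the current iterate, and then updates the model and the region \cite{CSV}. When the domain is a polyhedron, each step solves, up to scaling, the \emph{TR subproblem}
\begin{equation}\label{eq:TR}
v(b)=\min\{f(x)\mid Ax\le b,\ x\in\B^n\},\qquad f(x)=x^\top Qx+c^\top x .
\end{equation}
Here $\B^n$ is the Euclidean unit ball, $Q$ is symmetric and possibly indefinite, and $A$ has $m\ge1$ unit rows $a_1,\dots,a_m$. We put $v(b)=+\infty$ if there is no feasible point. The problem is polynomially solvable for fixed $m$ and NP-hard in general \cite{BM,HS}.

We write $\|\cdot\|$ for the Euclidean norm, $\sigma_1(Q)\ge\sigma_2(Q)\ge\cdots$ for the singular values (padded with zeros), and $\|Q\|_{S_p}$ for their $\ell_p$ norm. The cases $p=1,2,\infty$ are the nuclear norm $\|Q\|_*$, the Frobenius norm $\|Q\|_F$ and the spectral norm $\|Q\|_2$. A scalar added to a vector is added to every entry. The \emph{fullness} $r$ of \eqref{eq:TR} is the largest radius of a ball inside its feasible set.

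\subsection{The obstacles\dots}
Vu, Poirion, D'Ambrosio and Liberti \cite{VPDL} proposed to shrink \eqref{eq:TR} by means of the Johnson--Lindenstrauss lemma \cite{JL}. They sample a Gaussian matrix $P$ with $d=O(\eps^{-2}\log(m/\delta))$ rows, solve a TR subproblem with data $(PQP^\top,Pc,AP^\top)$, and map its solution $u$ to $P^\top u$. Their Theorems 2.8 and 2.9 together assert, for $\|Q\|_2=1$ and large $n$, that with probability $1-O(\delta)$ this point is feasible and has error at most
\begin{equation}\label{eq:old}
3\eps\|Q\|_*+\eps\|c\|+\frac{\eps}{r}\,(36+18\|c\|).
\end{equation}
The approach was developed in \cite{IPCO,DLPV,FPT}. The best estimate for the quadratic term that we know of in this line is $3\eps\|Q\|_F$, obtained in \cite{DLPV} for programs over polyhedra; see also \cite[Lemma 2.11 and Theorem 3.9]{FPT}. More recently, \cite{Rank} related the loss from restricting a linear program to a random subspace to the singular values of $A$, and \cite{DX} analyzed the random aggregation of constraints.

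Two obstacles remain. First, $\|Q\|_*$ and $\|Q\|_F$ can be as large as $n\|Q\|_2$ and $\sqrt n\|Q\|_2$, whereas $|x^\top Qx|\le\|Q\|_2$ on the ball. For such matrices the bounds say nothing unless $d$ is at least of order $n$.

Second, $P^\top u$ is not a good solution, and \eqref{eq:old} does not hold as stated. Its proof needs entries of variance $1/n$ for feasibility and of variance $1/d$ for the objective. Take variance $1/n$, $Q=0$, $\|c\|=1$ and one redundant inequality. The optimum is $-1$, while the projected optimum is about $-\|Pc\|$, and $\E\|Pc\|^2=d/n$. No other linear retrieval map that is independent of $b$ can do the job. Indeed, let $A=-I$ and let $b$ impose only $x_i\ge1/2$, so that $r=1/4$. If a random $d$-dimensional subspace, with orthogonal projector $\Pi$, meets each of these $n$ feasible sets with probability at least $1/2$, then $d=\sum_i\E\|\Pi e_i\|^2\ge n/8$.

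\subsection{\dots and how far they can be overcome}
We keep the form of the projected problem and allow a nonlinear retrieval step. For data $(\bar Q,\bar c,\bar A)$ in $d$ variables, with $\bar Q$ symmetric, let
\[
\bar v(b)=\min\{\bar f(u)\mid \bar Au\le b,\ u\in\B^d\},\qquad \bar f(u)=u^\top\bar Qu+\bar c^\top u .
\]
We call these data an \emph{$(\eps,\eta)$-reduction} of $(Q,c,A)$, with tolerance $\eps$ and error $\eta$, if
\begin{itemize}
\item[(R1)] for every $x\in\B^n$ there is $u\in\B^d$ with $\|\bar Au-Ax\|_\infty\le\eps$ and $\bar f(u)\le f(x)+\eta$;
\item[(R2)] for every $u\in\B^d$ there is $x\in\B^n$ with $\|\bar Au-Ax\|_\infty\le\eps$ and $f(x)\le\bar f(u)+\eta$.
\end{itemize}
Applying (R1) and (R2) to optimal points gives, for every $b$,
\begin{equation}\label{eq:S}
v(b+\eps)-\eta\ \le\ \bar v(b)\ \le\ v(b-\eps)+\eta .
\end{equation}

Our main result (Theorem \ref{thm:main}) is a random projection, built from $Q$ and $c$ without looking at $A$ or $b$, that gives such a reduction with probability $1-\delta$. With $k$ of order $\eps^{-2}\log(4m/\delta)$, it achieves the following.
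\[
\begin{array}{c|c}
\text{number of variables}&\text{error}\\ \hline
6k,\ \text{the same order as in \cite{VPDL}}&2\sigma_{k+1}(Q)\le2\min\{\|Q\|_*/k,\ \|Q\|_F/\sqrt k\}\rule{0pt}{2.8ex}\\[2pt]
O(k/\sqrt\eps)&\eps\|Q\|_2\\[2pt]
\text{any } d\ge6k&O\big((k/d)^2\,d^{-1/p}\,\|Q\|_{S_p}\big)
\end{array}
\]
When $r\ge2\eps$, the second line yields an exactly feasible point with error at most
\begin{equation}\label{eq:new}
\frac{\eps}{r}\,(20\|Q\|_2+8\|c\|)
\end{equation}
in place of \eqref{eq:old}; see Theorem \ref{thm:gap}.

We then prove matching lower bounds. For $\|Q\|_2\le1$ and $c=0$, small $\eps,\eta$, and $m\ge\Gamma^{6/5}$, the worst-case number of variables needed for \eqref{eq:S} is $\Theta(\Gamma\log m)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\eps,\eta)=\eps^{-5/2}\arsinh\sqrt{\eps/\eta}.
\end{equation}
The lower bound (Theorem \ref{thm:lower}) covers every way of choosing $(\bar Q,\bar c,\bar A)$ without knowing $b$. Thus the Johnson--Lindenstrauss dimension $\eps^{-2}\log m$ is not enough for error $\eps\|Q\|_2$: the right exponent is $5/2$. The third line of the table is also optimal for every $p$, over the range of orders of $d$ between the first two lines (Corollary \ref{cor:schatten}).

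The construction uses one eigendecomposition of $Q$. We also repair the original Gaussian scheme, which needs none (Theorem \ref{thm:gauss}). All computations are understood in exact arithmetic.

\section{Optimal projections for linear and quadratic models}
In the upper bounds $\eps,\delta\in(0,1)$ and
\[
k=\lceil\C\eps^{-2}\log(4m/\delta)\rceil,
\]
where $\C$ is a sufficiently large universal constant. A \emph{Gaussian map} to $\R^k$ is a matrix with independent centered normal entries of variance $1/k$.

\subsection{Approximation lemmas}
For a linear map $G$ and a nonempty bounded set $T=-T$, put
\[
D(T)=\sup_{y\in T}\big|\,\|Gy\|-\|y\|\,\big|,\qquad \wid(T)=\E\sup_{y\in T}g^\top y,
\]
where $g$ is a standard normal vector. The width is unchanged by taking convex hulls and is subadditive under unions of symmetric sets. It is at most $\sqrt{2\log 2m}$ for $m$ pairs of opposite unit vectors, and at most $\|M\|_F$ for an ellipsoid $M\B^n$. We use two known estimates, valid for any number of rows. The constants $\C_0,\C_1\ge1$ are universal.

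\begin{lemma}[\cite{LMPV}]\label{lem:dev}
If $G$ is a Gaussian map to $\R^k$ and $T=-T$ lies in the unit ball, then for all $t\ge0$,
\[
\Prob\big[D(T)>\C_0(\wid(T)+t)/\sqrt k\,\big]\le2e^{-t^2}.
\]
\end{lemma}

\begin{lemma}[{special case of \cite[Lemma 3.1]{FPT}}]\label{lem:trace}
If $P$ is a Gaussian map to $\R^d$ and $M$ is symmetric, then with probability at least $1-2e^{-d}$,
\[
\Big\|PMP^\top-\frac{\tr M}{d}I\Big\|_2\le\C_1\Big(\frac{\|M\|_F}{\sqrt d}+\|M\|_2\Big).
\]
\end{lemma}

The next lemma replaces the maps $x\mapsto Px$ and $u\mapsto P^\top u$. Its first half is the minimax argument behind terminal embeddings \cite{MMMR,NN}, and its second half is the same argument reversed. For convex learning problems, a different retrieval by duality appears in \cite{Zhang}.

\begin{lemma}\label{lem:transfer}
Let $T=-T$ be a nonempty compact convex subset of a Euclidean space $F$, and let $G:F\to\R^k$ be linear. For every $z\in F$ there is $u\in\R^k$ with $\|u\|\le\|z\|$, and for every $u\in\R^k$ there is $z\in F$ with $\|z\|\le\|u\|$, such that in both cases
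\[
|(Gy)^\top u-y^\top z|\le D(T)\max\{\|u\|,\|z\|\}\qquad\text{for all }y\in T .
\]
\end{lemma}
\begin{proof}
By the symmetry of $T$ we may drop the absolute value. The minimax theorem gives, for fixed $z$ and for fixed $u$ respectively,
\begin{align*}
\min_{\|u\|\le\|z\|}\max_{y\in T}\big(y^\top z-(Gy)^\top u\big)&=\max_{y\in T}\big(y^\top z-\|Gy\|\,\|z\|\big)\le D(T)\|z\|,\\
\min_{\|z\|\le\|u\|}\max_{y\in T}\big((Gy)^\top u-y^\top z\big)&=\max_{y\in T}\big((Gy)^\top u-\|y\|\,\|u\|\big)\le D(T)\|u\|.\qedhere
\end{align*}
\end{proof}

Both minimizations are convex programs. They may shorten a vector, which is harmful when the curvature is negative. We restore the length by moving in a direction of low curvature, as in the hard case of the classical subproblem \cite{MS}. The dimension conditions of \cite{JeyLi,HS} provide such a direction orthogonal to all constraints. We only need one that is nearly orthogonal.

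\begin{lemma}\label{lem:pad}
Let $E_0$ be a subspace of dimension at least $1+32\eps^{-2}\log4m$ on which $w^\top Qw\le\tau\|w\|^2$. Let $A$ be any matrix with $m$ rows whose projections on $E_0$ have norm at most $1$. If $\|x\|\le s\le1$, then there is $x'$ with
\[
\|x'\|=s,\qquad\|Ax'-Ax\|_\infty\le\eps/4,\qquad f(x')-\tau s^2\le f(x)-\tau\|x\|^2 .
\]
\end{lemma}
\begin{proof}
Let $w$ be a uniform unit vector in $E_0\cap x^\perp$. By the usual bound for spherical caps,
\[
\Prob[\|Aw\|_\infty>\eps/4]\le2m\,e^{-(\dim E_0-1)\eps^2/32}\le1/2 .
\]
Fix $w$ with $\|Aw\|_\infty\le\eps/4$, and choose its sign so that $w^\top(2Qx+c)\le0$. Then $x'=x+\sqrt{s^2-\|x\|^2}\,w$ has norm $s$, and $f(x')\le f(x)+\tau(s^2-\|x\|^2)$.
\end{proof}

The last lemma reduces the number of distinct eigenvalues. Rounding each eigenvalue to one of $K+1$ levels would cause an error of order $1/K$. We split each eigenvector between two neighboring levels, and this makes the error of order $1/K^2$ or less. For $\Delta\ge0$, an integer $K\ge1$ and $h\ge0$, let
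\begin{equation}\label{eq:nodes}
t_j=\Delta\,\frac{\sinh^2(jh)}{\sinh^2(Kh)}\quad(0\le j\le K),\qquad\omega=\Delta\,\frac{\tanh^2h}{\sinh^2(Kh)} .
\end{equation}
For $h=0$ these mean $t_j=\Delta j^2/K^2$ and $\omega=\Delta/K^2$. In that case the scalar estimate in the proof is the Shisha--Mond bound on the gap between the arithmetic and harmonic means \cite{SM}.

\begin{lemma}\label{lem:split}
Let $0\preceq H\preceq\Delta I$ on a Euclidean space $F$. There are symmetric operators $V_0,\dots,V_K$ on $F$ such that
\begin{itemize}
\item[(i)] $\sum_jV_j^2=I$ and $\sum_jt_jV_j^2=H$;
\item[(ii)] for all $z_0,\dots,z_K\in F$, the vector $y=\sum_jV_jz_j$ satisfies
\[
\|y\|^2\le\sum_j\|z_j\|^2,\qquad\frac{y^\top Hy}{\cosh^2h}\le\sum_jt_j\|z_j\|^2+\omega\|y\|^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
We take the $V_j$ diagonal in an eigenbasis of $H$. Both claims can then be checked one coordinate at a time, so suppose that $H$ is a number $\mu$. Write $\mu=\theta\alpha+(1-\theta)\beta$ with $\alpha=t_j$, $\beta=t_{j+1}$ and $\theta\in[0,1]$. Put $V_j=\sqrt\theta$ and $V_{j+1}=\sqrt{1-\theta}$, and let the others be zero. This gives (i), and the first inequality in (ii) follows from Cauchy--Schwarz.

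Let $Z=\alpha z_j^2+\beta z_{j+1}^2$, $s=\theta\beta+(1-\theta)\alpha=\alpha+\beta-\mu$ and $\chi=\cosh h$. By Cauchy--Schwarz,
\[
\alpha\beta y^2=\big(\sqrt{\theta\beta}\,\sqrt\alpha\,z_j+\sqrt{(1-\theta)\alpha}\,\sqrt\beta\,z_{j+1}\big)^2\le sZ .
\]
Hence $Z+sy^2/\chi^2\ge2\sqrt{sZ}\,|y|/\chi\ge2\sqrt{\alpha\beta}\,y^2/\chi$, and so
\[
\frac{\mu y^2}{\chi^2}-Z\le\frac{\alpha+\beta-2\chi\sqrt{\alpha\beta}}{\chi^2}\,y^2=\omega y^2 .
\]
The last step uses the identity $\sinh^2a+\sinh^2(a+h)-2\cosh h\,\sinh a\,\sinh(a+h)=\sinh^2h$ at $a=jh$. Since $Z\le\sum_it_iz_i^2$, this proves (ii).
\end{proof}

\subsection{Subproblems with linear models}
A linear objective can be preserved exactly with one additional variable. Let $c,a_1,\dots,a_m$ be arbitrary vectors in a nonzero Euclidean space $F$, and let $G:F\to\R^k$ be linear. Fix a unit vector $e$ with $c\in\R e$. Write $z'=z-(e^\top z)e$, and define
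\begin{equation}\label{eq:Smap}
Sz=(e^\top z,\ Gz')\in\R^{k+1},\qquad T=\operatorname{conv}\big(\{0\}\cup\{\pm a_i'/\|a_i'\|: a_i'\ne0\}\big).
\end{equation}

\begin{lemma}\label{lem:linear}
For every $z\in F$ there is $u\in\R^{k+1}$ with $\|u\|\le\|z\|$, and for every $u\in\R^{k+1}$ there is $z\in F$ with $\|z\|\le\|u\|$, such that in both cases
\[
(Sc)^\top u=c^\top z,\qquad|(Sa_i)^\top u-a_i^\top z|\le D(T)\,\|a_i\|\max\{\|u\|,\|z\|\}\quad(1\le i\le m).
\]
\end{lemma}
\begin{proof}
Make $e^\top z$ equal to the first coordinate of $u$. Match $z'$ with the other $k$ coordinates by Lemma \ref{lem:transfer}, applied in $e^\perp$. The claims follow because $c'=0$ and $\|a_i'\|\le\|a_i\|$.
\end{proof}

If $Q=0$ and $G$ is Gaussian, Lemmas \ref{lem:dev} and \ref{lem:linear} show that $(0,Sc,AS^\top)$ is an $(\eps,0)$-reduction with probability at least $1-\delta$.

\subsection{Subproblems with quadratic models}
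The plan is to keep both ends of the spectrum, split the rest among $K+1$ levels, and project each level as in the linear case.

Fix an integer $K\ge1$ and $0\le h\le\sqrt\eps$, and let $\ell=Kk$. If $n\le2\ell$, we leave the data unchanged and set $\Delta=0$. Otherwise, take an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $E_0$ be the span of the first $\ell$ eigenvectors, let $E$ be the span of the first $\ell$ and the last $\ell$, and let $F=E^\perp$. Subscripts $E$ and $F$ denote components and restrictions. Put
\[
\tau=\lambda_{\ell+1},\qquad\Delta=\lambda_{n-\ell}-\lambda_{\ell+1},\qquad H=Q_F-\tau I .
\]
Every eigenvalue of $Q_F$ is dominated in absolute value either by all of the first $\ell$ eigenvalues or by all of the last $\ell$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\le2\sigma_{Kk+1}(Q)\le2(Kk)^{-1/p}\|Q\|_{S_p}\qquad(1\le p\le\infty).
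\end{equation}

Take $t_j$, $\omega$ and $V_j$ from \eqref{eq:nodes} and Lemma \ref{lem:split}, and sample one Gaussian map $G:F\to\R^k$. Let $S_j$ and $T_j$ be given by \eqref{eq:Smap} for the objective vector $V_jc_F$ and the rows $a_{ij}=V_j(a_i)_F$. The map $S_j$ does not depend on the rows. Define
\begin{equation}\label{eq:P}
\begin{gathered}
Px=(x_E,\ S_0V_0x_F,\ \dots,\ S_KV_Kx_F),\\
\bar Q=Q_E\oplus\bigoplus_{j=0}^K(\tau+t_j)I_{k+1},\qquad\bar c=Pc,\qquad\bar A=AP^\top .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
The data \eqref{eq:P} have at most $6Kk$ variables. With probability at least $1-\delta$ they are an $(\eps,\eta)$-reduction of $(Q,c,A)$, where
\[
\eta=\Delta\,\frac{\tanh^2h}{\sinh^2(Kh)}+\frac{h^2}{2}\|c\| .
\]
In particular, $h=0$ gives $\eta=\Delta/K^2\le2\sigma_{Kk+1}(Q)/K^2$.
\end{theorem}
\begin{proof}
We may assume $n>2\ell$. The number of variables is $2Kk+(K+1)(k+1)\le6Kk$.

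\emph{The good event.} Let $D_j=D(T_j)$ and $\xi_j=\max\{0,\sqrt kD_j/\C_0-\sqrt{2\log2m}\}$. Lemma \ref{lem:dev} gives $\Prob[\xi_j>t]\le2e^{-t^2}$, so
\[
\E e^{\xi_j^2/2}\le1+\int_0^\infty2te^{-t^2/2}\,dt=3 .
\]
By Lemma \ref{lem:split}(i), $\sum_j\|a_{ij}\|^2\le1$ for each $i$. Convexity of the exponential now gives $\E\exp(\frac12\sum_j\|a_{ij}\|^2\xi_j^2)\le3$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\sum_j\|a_{ij}\|^2\xi_j^2\le2\log(3m/\delta)$ for all $i$. On this event, which we assume from now on,
\begin{equation}\label{eq:good}
\Big(\sum_jD_j^2\|a_{ij}\|^2\Big)^{1/2}\le2\C_0\sqrt{\frac{2\log(3m/\delta)}{k}}\le\frac\eps4\qquad(1\le i\le m).
\end{equation}

\emph{Proof of} (R1). Given $x\in\B^n$, put $z_j=V_jx_F$. Then $\sum_j\|z_j\|^2=\|x_F\|^2$ and $\sum_jV_jz_j=x_F$. Choose $u_j$ for $z_j$ by Lemma \ref{lem:linear}, and let $u=(x_E,u_0,\dots,u_K)$. We have $\|u\|\le\|x\|$ and $\bar c^\top u=c^\top x$. By Cauchy--Schwarz and \eqref{eq:good},
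\[
|(\bar Au-Ax)_i|=\Big|\sum_j\big((S_ja_{ij})^\top u_j-a_{ij}^\top z_j\big)\Big|\le\sum_jD_j\|a_{ij}\|\,\|z_j\|\le\frac\eps4 .
\]
Moreover $\sum_jt_j\|u_j\|^2\le\sum_jt_j\|z_j\|^2=x_F^\top Hx_F$, so
\[
\bar f(u)-\tau\|u\|^2\le f(x)-\tau\|x\|^2 .
\]
The projected data agree with the original data on $E_0$, so Lemma \ref{lem:pad} applies to them. With $s=\|x\|$ it gives $u'\in\B^d$ such that $\bar f(u')\le f(x)$ and $\|\bar Au'-Ax\|_\infty\le\eps/2$.

\emph{Proof of} (R2). Given $u=(u_E,u_0,\dots,u_K)\in\B^d$, choose $z_j$ for $u_j$ by Lemma \ref{lem:linear}. Put
\[
y=\sum_jV_jz_j,\qquad x=u_E+\frac{y}{\cosh h}.
\]
By Lemma \ref{lem:split}(ii), $\|y\|\le1$ and $\|x\|\le\|u\|$. As above, $c^\top(u_E+y)=\bar c^\top u$ and $\|A(u_E+y)-\bar Au\|_\infty\le\eps/4$. Since $1-1/\cosh h\le h^2/2\le\eps/2$, it follows that
\[
\|Ax-\bar Au\|_\infty\le3\eps/4,\qquad c^\top x\le\bar c^\top u+h^2\|c\|/2 .
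\]
Lemma \ref{lem:split}(ii) also gives $x_F^\top Hx_F\le\sum_jt_j\|u_j\|^2+\omega$. Hence
\[
f(x)-\tau\|x\|^2\le\bar f(u)-\tau\|u\|^2+\eta .
\]
Lemma \ref{lem:pad} with $s=\|u\|$ gives $x'\in\B^n$ such that $f(x')\le\bar f(u)+\eta$ and $\|Ax'-\bar Au\|_\infty\le\eps$.
\end{proof}

The proof of (R2) is the retrieval algorithm. It solves $K+1$ separate convex programs, each minimizing a maximum of at most $2m$ affine functions over a ball. It then samples at most two random vectors on average.

\begin{corollary}\label{cor:upper}
Each of the following is achieved, with tolerance $\eps$ and probability at least $1-\delta$.
\begin{itemize}
\item[(i)] At most $6k$ variables and error $2\sigma_{k+1}(Q)$.
\item[(ii)] For any $d\ge6k$, at most $d$ variables and error $O((k/d)^2d^{-1/p}\|Q\|_{S_p})$ for all $p\in[1,\infty]$.
\item[(iii)] For any $\eta\in(0,1]$, $O(\Gamma(\eps,\eta)\log(4m/\delta))$ variables, with error $\eta\|Q\|_2$ if $\eta\ge\eps$ and error $\eta\|Q\|_2+\eps\|c\|/2$ if $\eta<\eps$.
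\end{itemize}
\end{corollary}
\begin{proof}
For (i) and (ii), use \eqref{eq:Delta} with $h=0$ and with $K=1$ or $K=\lfloor d/(6k)\rfloor$. For (iii), the bound $\arsinh s\ge\frac12\min\{s,1\}$ gives
\begin{equation}\label{eq:Gammalow}
\eps^2\Gamma\ge\tfrac12\min\{\eps^{-1/2},\eta^{-1/2}\}.
\end{equation}
If $\eta\ge\eps$, take $h=0$ and $K=\lceil\sqrt{2/\eta}\,\rceil$. If $\eta<\eps$, take $h=\sqrt\eps$ and $K=\lceil2\eps^2\Gamma\rceil$; then $\sinh(Kh)\ge2\sqrt{\eps/\eta}$, so $\omega\le\eta\Delta/4$. In both cases $K=O(\eps^2\Gamma)$ and $\Delta\le2\|Q\|_2$.
\end{proof}

We next show that a plain Gaussian projection also works, with a larger error, once its trace bias is removed. This correction was used by Swartworth and Woodruff \cite{SW} to estimate eigenvalues; here it is combined with linear constraints and retrieval.

\begin{theorem}\label{thm:gauss}
Let $P$ be a Gaussian map from $\R^n$ to $\R^d$, with $d\ge k$. With probability at least $1-\delta$, the data $\bar Q=PQP^\top-\frac{\tr Q}{d}I$, $\bar c=Pc$, $\bar A=AP^\top$ are an $(\eps,\eta)$-reduction with
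\[
\eta=\eps(\|Q\|_2+\|c\|)+\C\|Q\|_F/\sqrt d .
\]
\end{theorem}
\begin{proof}
Let $\Pi$ be the projector on the span of $\min\{d,n\}$ eigenvectors of $Q$ with the largest absolute eigenvalues. Put $Q_1=\Pi Q$, $Q_2=Q-Q_1$ and $\phi=\|Q\|_F/\sqrt d$. Then $\|Q_2\|_2\le\phi$ and $|\tr Q_1|/d\le\phi$. Let $L=1+\sqrt{1+2\C_1}$. By Lemma \ref{lem:trace} for $\Pi$ and for $Q_2$, with probability at least $1-4e^{-d}\ge1-\delta/2$,
\[
\|\Pi P^\top\|_2\le L-1,\qquad\Big\|PQ_2P^\top-\frac{\tr Q_2}{d}I\Big\|_2\le2\C_1\phi .
\]
Put $\nu=\|Q\|_2+2\C_0L\phi/\eps$. Let $T\subseteq\B^n$ be the convex hull of the $\pm a_i$, of $\pm c/\|c\|$ (if $c\neq0$) and of $\nu^{-1}Q_1\B^n$ (if $Q\neq0$). Then $\wid(T)\le\sqrt{2\log4m}+\eps\sqrt d/(2\C_0L)$. By Lemma \ref{lem:dev}, the map $P$ has $D(T)\le\eps/L$ with probability at least $1-\delta/2$.

Assume both events. Given either $x\in\B^n$ or $u\in\B^d$, choose the other by Lemma \ref{lem:transfer}, and put $z=P^\top u$. Then
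\[
\|Az-Ax\|_\infty\le\eps,\qquad|c^\top(z-x)|\le\eps\|c\|,\qquad\|Q_1(z-x)\|\le\eps\nu/L .
\]
Finally,
\[
u^\top\bar Qu-x^\top Qx=(\Pi z+\Pi x)^\top Q_1(z-x)+\Big(z^\top Q_2z-\frac{\tr Q_2}{d}\|u\|^2\Big)-x^\top Q_2x-\frac{\tr Q_1}{d}\|u\|^2 .
\]
The four terms are bounded in absolute value by $\eps\nu$, $2\C_1\phi$, $\phi$ and $\phi$. This proves (R1) and (R2).
\end{proof}

Any of these reductions yields a feasible solution together with bounds on the optimum. To estimate the gap we move toward the center of an inscribed ball, as in \cite{VPDL}.

\begin{theorem}\label{thm:gap}
Let $(\bar Q,\bar c,\bar A)$ be an $(\eps,\eta)$-reduction, and let \eqref{eq:TR} have fullness $r\ge2\eps$. Then the projected problem with right-hand side $b-\eps$ has an optimal solution $u$. The point $\hat x$ retrieved from $u$ by \textup{(R2)} is feasible for \eqref{eq:TR}, and
\[
\bar v(b+\eps)-\eta\ \le\ v(b)\ \le\ f(\hat x)\ \le\ \bar v(b-\eps)+\eta .
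\]
The two ends of this chain differ by at most $4\eta+\frac\eps r(16\|Q\|_2+8\|c\|)$.
\end{theorem}
\begin{proof}
Let $x_0$ be the center of an inscribed ball of radius $r$, so that $Ax_0\le b-r$. Let $x$ attain $v(b+2\eps)$, and put $s=4\eps/(r+2\eps)\le1$. The point $(1-s)x+sx_0$ is feasible for the right-hand side $b-2\eps$, and its distance from $x$ is at most $8\eps/r$. Since $f$ is $(2\|Q\|_2+\|c\|)$-Lipschitz on $\B^n$,
\[
v(b-2\eps)-v(b+2\eps)\le\frac\eps r(16\|Q\|_2+8\|c\|).
\]
By \eqref{eq:S}, $\bar v(b-\eps)\le v(b-2\eps)+\eta<\infty$ and $\bar v(b+\eps)\ge v(b+2\eps)-\eta$. So $u$ exists and the gap is as claimed. The feasibility of $\hat x$ and the chain follow from (R2) and \eqref{eq:S}.
\end{proof}

Corollary \ref{cor:upper}(iii) gives error $\eps\|Q\|_2$ with $O(\eps^{-5/2}\log(4m/\delta))$ variables. As $r\le1$, this proves \eqref{eq:new}.

\subsection{Lower bounds on the number of variables}
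Call random data $(\bar Q,\bar c,\bar A)$ in $d$ variables a \emph{weak $(\eps,\eta)$-reduction} if, for each fixed $b$, \eqref{eq:S} holds with probability at least $0.99$. Their distribution may depend on $(Q,c,A)$ in any way. They need not come from a linear map, and no retrieval is required. Independence from $b$ is the natural restriction, since one could otherwise project on the line through an optimum.

We may allow entries $+\infty$ in $b$. For each realization, replacing them by a large enough number changes none of the values in \eqref{eq:S}, so the probability bound passes to the limit.

\begin{theorem}\label{thm:lower}
There is a universal constant $\kappa_0>0$ with the following property. Let $0<\eps,\eta\le\kappa_0$ and $m\ge\Gamma=\Gamma(\eps,\eta)$. Then there are data with $0\preceq Q\preceq I$, $c=0$ and at most $m$ unit rows, for which every weak $(\eps,\eta)$-reduction has
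\[
d\ge\kappa_0\,\Gamma\log(2m/\Gamma).
\]
\end{theorem}

In the hard instance $Q$ is diagonal with positive entries, $c=0$, and the constraints are bounds $\alpha_i\le x_i\le\beta_i$. In the reduced problem these become $q_i^\top u\ge\alpha_i$ and $\tilde q_i^\top u\le\beta_i$ for some vectors $q_i,\tilde q_i$. We show that $q_i$ lies almost entirely in a narrow spectral window of $\bar Q$ around $Q_{ii}$. Disjoint windows then need orthogonal subspaces, each of large dimension.

Call the index $i$ \emph{good} if \eqref{eq:S} holds for each of the following eight right-hand sides, in which all bounds not mentioned are infinite:
\begin{center}
\begin{tabular}{ll}
(a) no bounds; & (b) $x_i\ge1-\eps$, and separately $-x_i\ge1-\eps$;\\
(c) $x_i\ge1+2\eps$, and separately $-x_i\ge1+2\eps$; & (d) $2\eps\le x_i\le-2\eps$;\\
\multicolumn{2}{l}{(e) $x_i\ge\frac12-13\eps$, and separately $-x_i\ge\frac12-13\eps$.}
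\end{tabular}
\end{center}
Each index is good with probability at least $0.92$. Put $B=5000$; we do not optimize constants.

\begin{lemma}\label{lem:window}
Let $i$ be good, $\lambda=Q_{ii}$ and $\gamma=\eps+\eta/\lambda$, and assume $B\sqrt\gamma\le1$. Let $W$ be the span of the eigenvectors of $\bar Q+\eta I$ with eigenvalues in the open interval $\big(\lambda(1-B\sqrt\gamma),\lambda(1+B\sqrt\gamma)\big)$. Then
\[
\|q_i\|\le1+2\eps,\qquad\|q_i-\tilde q_i\|\le13\eps,\qquad\dist(q_i,W)^2\le10^{-4}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$, and put $R=(\bar Q+\eta I)/\lambda$. By (a), $\bar f\ge-\eta$ on $\B^d$. Averaging over opposite points gives $R\succeq0$. By (b) and (c), the norms of $q$ and $\tilde q$ lie in $[1-\eps,1+2\eps]$, and there is $u\in\B^d$ with
\[
q^\top u\ge1-\eps,\qquad\bar f(u)\le\lambda+\eta .
\]

By (d), no $y\in\B^d$ has $\min\{q^\top y,-\tilde q^\top y\}\ge2\eps$. The minimax theorem gives $\theta\in[0,1]$ with $\|\theta q-(1-\theta)\tilde q\|\le2\eps$. Comparing the norms of the two terms, we get $|2\theta-1|\le4\eps$. Hence
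\[
\|q-\tilde q\|=\big\|2(\theta q-(1-\theta)\tilde q)-(2\theta-1)(q+\tilde q)\big\|\le4\eps+4\eps(2+4\eps)\le13\eps .
\]

By (e), every $y\in\B^d$ with $q^\top y\ge\frac12-13\eps$ or $-\tilde q^\top y\ge\frac12-13\eps$ satisfies
\begin{equation}\label{eq:half}
\bar f(y)\ge\lambda(\tfrac12-14\eps)^2-\eta\ge\lambda(\tfrac14-14\gamma).
\end{equation}
This applies to $u/2$. Since $u^\top\bar Qu=2\bar f(u)-4\bar f(u/2)$, we obtain $u^\top Ru\le1+59\gamma$. By Cauchy--Schwarz,
\begin{equation}\label{eq:res2}
q^\top(2I+R)^{-1}q\ge\frac{(q^\top u)^2}{u^\top(2I+R)u}\ge\frac{(1-\gamma)^2}{3+59\gamma}\ge\frac{1-22\gamma}{3}.
\end{equation}

Now let $q^\top y=1$. If $\|y\|\le2$, then \eqref{eq:half} applies to both $y/2$ and $-y/2$, and adding the two inequalities gives $y^\top Ry\ge1-56\gamma$. Also $\|y\|^2\ge\|q\|^{-2}\ge1-4\gamma$. Thus $y^\top(I+R)y\ge2-60\gamma$, and this bound is trivial if $\|y\|>2$. The minimum of $y^\top(I+R)y$ subject to $q^\top y=1$ is the reciprocal of $q^\top(I+R)^{-1}q$, so
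\begin{equation}\label{eq:res1}
q^\top(I+R)^{-1}q\le\frac1{2-60\gamma}\le\frac{1+60\gamma}{2}.
\end{equation}

Consider the function
\[
\psi(\rho)=\frac{(\rho-1)^2}{(\rho+1)(\rho+2)}=1+\frac4{\rho+1}-\frac9{\rho+2}\qquad(\rho\ge0).
\]
From $\|q\|^2\le1+5\gamma$, \eqref{eq:res2} and \eqref{eq:res1} we get $q^\top\psi(R)q\le191\gamma$. The function $\psi$ is nonnegative, decreasing on $[0,1]$ and increasing on $[1,\infty)$. So $\psi(\rho)\ge B^2\gamma/12$ whenever $|\rho-1|\ge B\sqrt\gamma$. Therefore $\dist(q,W)^2\le12\cdot191/B^2\le10^{-4}$.
\end{proof}

Within a window, we count the sparse vectors that the reduced problem has to tell apart. This step follows the idea of Larsen and Nelson \cite{LN}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The instance.} Take $\kappa_0=10^{-11}$. Define $h$ by $\tanh h=B\sqrt\eps$, so that $B\sqrt\eps\le h\le2B\sqrt\eps$. Let
\[
J=\Big\lfloor\frac1h\arsinh\sqrt{\eps/\eta}\Big\rfloor,\qquad t=\lfloor(112\eps)^{-2}\rfloor,\qquad M=\Big\lfloor\frac{m}{2Jt}\Big\rfloor .
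\]
By \eqref{eq:Gammalow}, $\eps^2\Gamma\ge2B$, so $\eps^2\Gamma/(4B)\le J\le\eps^2\Gamma/B$. It follows that
\begin{equation}\label{eq:sizes}
10^{-9}\Gamma\le Jt\le2^{-15}\Gamma,\qquad M\ge2^{13}m/\Gamma .
\end{equation}
There are $J$ blocks of variables, each made of $t$ groups of $M$ variables. The bounds give $2JtM\le m$ rows. On block $j\in\{1,\dots,J\}$, let $Q$ be $\mu_jI$, where
\[
\mu_j=\frac\eta\eps\sinh^2(jh)\in(0,1].
\]
For this block $\gamma=\eps\coth^2(jh)$, so $B\sqrt\gamma=\tanh h\,\coth(jh)\le1$. The interval in Lemma \ref{lem:window} has endpoints
\[
\mu_j\big(1\pm\tanh h\,\coth(jh)\big)=\frac{\eta}{\eps\cosh h}\sinh(jh)\sinh((j\pm1)h).
\]
These open intervals are disjoint. Hence, for each realization of a weak reduction, the corresponding spaces $W_1,\dots,W_J$ are orthogonal, and
\begin{equation}\label{eq:sum}
d\ge\sum_j\E\dim W_j .
\end{equation}

\emph{Typical vectors.} Fix $j$. Let $X$ be the set of vectors supported on block $j$ that have exactly one nonzero entry in each group, equal to $\pm t^{-1/2}$. These are unit vectors. Put $\Phi x=\sum_{i\text{ good}}x_iq_i$. Call $x\in X$ \emph{typical} if
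\begin{itemize}
\item[(1)] \eqref{eq:S} holds for $b=Ax+\eps$;
\item[(2)] at least $3t/4$ indices in the support of $x$ are good;
\item[(3)] $\|\Phi x\|\le8$ and $\dist(\Phi x,W_j)\le1/16$.
\end{itemize}
Let $x$ be uniform in $X$ and independent of the reduction. Condition (1) fails with probability at most $0.01$, and (2) with probability at most $0.32$ by Markov's inequality. Given the reduction and the support of $x$, the signs are independent and uniform. Lemma \ref{lem:window} therefore gives $\E\|\Phi x\|^2\le2$ and $\E\dist(\Phi x,W_j)^2\le10^{-4}$, so (3) fails with probability at most $1/32+0.0256$. The expected fraction of typical vectors thus exceeds $0.6$. Consequently, with probability at least $0.4$, at least a quarter of $X$ is typical. Fix such a realization.

\emph{Packing.} The fraction of $X$ that coincides with a given vector on more than $t/4$ groups is at most $2^tM^{-t/4}$. A greedy choice gives a set $Y$ of typical vectors, any two of which coincide on at most $t/4$ groups, with
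\[
|Y|\ge\tfrac14\,2^{-t}M^{t/4}\ge(2^{-12}M)^{t/4}\ge(2m/\Gamma)^{t/4}.
\]
Let $x,x'\in Y$ be distinct. Since $v(Ax)<\infty$, condition (1) gives $u\in\B^d$ with $q_i^\top u\ge x_i-\eps$ and $\tilde q_i^\top u\le x_i+\eps$ for all $i$. By Lemma \ref{lem:window}, $|q_i^\top u-x_i|\le14\eps$ for good $i$. Hence
\[
\|\Phi x-\Phi x'\|\ge u^\top(\Phi x-\Phi x')\ge\sum_{i\text{ good}}(x_i^2-x_ix_i')-14\eps\|x-x'\|_1\ge\frac34-\frac14-28\eps\sqrt t\ge\frac14 .
\]
By (3), the projections of the points $\Phi x$, $x\in Y$, on $W_j$ are $1/8$-separated and lie in a ball of radius $8$. Comparing volumes gives $|Y|\le129^{\dim W_j}$. We conclude that
\[
\E\dim W_j\ge\frac{0.4\,t}{4\log129}\log(2m/\Gamma)\ge\frac t{50}\log(2m/\Gamma).
\]
The theorem follows from \eqref{eq:sizes} and \eqref{eq:sum}.
\end{proof}

If $m\ge\Gamma^{6/5}$, then $\log(2m/\Gamma)\ge\frac16\log m$, and Theorem \ref{thm:lower} matches Corollary \ref{cor:upper}(iii) with $\delta=0.01$. To match part (ii) we need a hard instance of small rank. We obtain one by projecting the instance above.

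\begin{corollary}\label{cor:schatten}
There is a universal constant $\kappa_1>0$ with the following property. Let $0<\eps\le\kappa_1$, $m\ge\eps^{-3}$, $k_0=\eps^{-2}\log m$ and $k_0\le d\le\kappa_1k_0/\sqrt\eps$. Then there are data $(Q',0,A')$ with at most $m$ unit rows that, for every $p\in[1,\infty]$, have no weak $(\eps,\eta)$-reduction in $d$ variables with
\[
\eta=\kappa_1\,(k_0/d)^2\,d^{-1/p}\,\|Q'\|_{S_p}.
\]
\end{corollary}
\begin{proof}
Let $L=200/\kappa_0$ and $\eta_0=(k_0/(Ld))^2$. If $\kappa_1\le1/(2L)$, then $4\eps\le\eta_0\le\kappa_0$. By \eqref{eq:Gammalow},
\[
\frac{Ld}{18\log m}\le\Gamma(3\eps,\eta_0)\le\eps^{-5/2}\le m^{5/6}.
\]
So Theorem \ref{thm:lower} gives data $(Q,0,A)$ whose weak $(3\eps,\eta_0)$-reductions all have at least $\kappa_0Ld/108>d$ variables.

Apply Theorem \ref{thm:main} to these data with $\delta=1/2$, $h=0$ and $K=\lceil2Ld/k_0\rceil$, and fix a successful realization. It is an $(\eps,\eta_0/4)$-reduction in $O(d)$ variables, and its matrix satisfies $0\preceq Q'\preceq I$. By (R1) and (R2), its rows have norms in $[1-\eps,1+\eps]$. Normalizing them gives a $(2\eps,\eta_0/4)$-reduction $(Q',0,A')$ with unit rows.

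We have $\|Q'\|_{S_p}=O(d^{1/p})$ uniformly in $p$, so $\eta\le\eta_0/2$ if $\kappa_1$ is small enough. By composing the inequalities \eqref{eq:S}, a weak $(\eps,\eta)$-reduction of $(Q',0,A')$ is a weak $(3\eps,\eta_0)$-reduction of $(Q,0,A)$. It must therefore have more than $d$ variables.
\end{proof}

\section*{Conclusion}
A TR subproblem with $m$ linear inequalities can be projected to $O(\eps^{-5/2}\log m)$ variables with tolerance $\eps$ and error $\eps\|Q\|_2$, whatever its dimension and the rank of $Q$. No reduction to the same form that ignores the right-hand side does better in the worst case. The factor $\eps^{-2}\log m$ is the cost of the constraints at one level of curvature, and $\eps^{-1/2}$ is the number of levels that must be kept apart.

The lower bounds concern the inequalities \eqref{eq:S}, and their proofs use some thin or empty feasible sets. We do not know whether fewer variables suffice if accuracy is required only for feasible sets of constant fullness.

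\end{document}
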